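\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Exp}{Exp}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\title{On the Inadmissibility of Poisson Restart\\ for the Mean Completion Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

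\begin{document}
\maketitle

\begin{abstract}
We compare restart mechanisms on all tasks at once, in continuous time and with cost-free restarts. For every rate $r$ we construct a single mechanism, using no information about the task, whose mean completion time is strictly smaller than that of Poisson resetting at rate $r$ on every non-exponential task. On exponential tasks all mechanisms tie. As the success probability of an attempt tends to zero, a mechanism that is never slower than Poisson resetting can gain at most a factor of two, and ours attains this factor on long deterministic tasks. In the same regime we determine its completion-time law for every task; the limits range from the exponential to the uniform distribution. More generally, restart with independent timers can be improved on all tasks simultaneously if the timer law has a density bounded below on some interval, and cannot if its support is Lebesgue-null. In contrast, the Poisson probability of meeting a fixed deadline cannot be improved for one task without being worsened for another.
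\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

A restart, or catastrophe, erases the progress of a task and begins an independent attempt. Three lines of work bear on the choice of the restart times:
\begin{itemize}
\item \emph{Known tasks.} If the law of the task is known, periodic restart with the best period minimizes the mean completion time~\cite{LSZ93,PR17}. With a wrong period the task may never finish.
\item \emph{Unknown tasks.} Poisson resetting gives every task a finite mean, and it is the standard model of stochastic resetting~\cite{EM11,EMS20}.
\item \emph{Structure.} Wang and Lu~\cite{WL26} proved that, among continuous-time age-based mechanisms, only Poisson resetting has an affine transform structure. They also obtained sharp rates for the exponential limit of the completion time.
\end{itemize}

Wang and Lu study a mechanism through its action on all tasks. They close by asking which features of a mechanism decide the limit law, and they point to non-renewal mechanisms. Their viewpoint suggests a basic question about performance:

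\begin{quote}
\emph{Is there a mechanism, chosen without looking at the task, that is never slower than Poisson resetting and is sometimes faster?}
\end{quote}

There is good reason to expect a negative answer. Restart helps some tasks and harms others, and we shall see that such a mechanism must start attempts of each length, at each time, with exactly the Poisson intensity. Only the dependence between attempts is left free. Nevertheless the answer is positive, and the gain can approach a factor of two. In the language of decision theory, Poisson resetting is inadmissible.

\subsection{Setup and the Mean Formula}

A \emph{task} is the law of a positive, almost surely finite random variable $T_0$. We identify it with $G(y)=P(T_0>y)$ and write
\[
 F=1-G,\qquad \cG(y)=\int_0^yG(s)\,ds .
\]
A \emph{mechanism} $\cR$ is the law of a sequence of \emph{timers} $\tau_1,\tau_2,\ldots\in(0,\infty)$ whose partial sums $S_k$ tend to infinity almost surely, with $S_0=0$. The timers may depend on each other, but they are independent of the task. Attempt $k$ starts at time $S_{k-1}$ with a fresh copy of $T_0$, and it succeeds if that copy is at most $\tau_k$. Restarts take no time. The time of the first completion is $T$.

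Let $N_t=\max\{k:S_k\le t\}$, and let $A_t=t-S_{N_t}$ be the \emph{age}. Conditioning on the timers gives
\begin{equation}\label{eq:tail}
 P(T>t)=E\bigl[G(\tau_1)\cdots G(\tau_{N_t})\,G(A_t)\bigr],
\end{equation}
and hence
\begin{equation}\label{eq:mean}
 M_\cR(G):=E[T]=E\sum_{k\ge1}G(\tau_1)\cdots G(\tau_{k-1})\,\cG(\tau_k)\in(0,\infty].
\end{equation}
A mechanism is \emph{age-based} if its timers are independent with a common law $\mu$; we then write $M_\mu$. \emph{Poisson resetting} at rate $r$ is the case $\mu=\Exp(r)$. Its success probability per attempt and its mean are
\[
 p=E[e^{-rT_0}],\qquad M=M(G)=\frac{1-p}{rp}.
\]

\begin{definition}[Dominance and admissibility]
A mechanism $\cR'$ \emph{dominates} $\cR$ if $M_{\cR'}(G)\le M_\cR(G)$ for every task $G$. The mechanism $\cR$ is \emph{inadmissible} if some $\cR'$ dominates it with strict inequality for at least one task. Otherwise it is \emph{admissible}.
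\end{definition}

Two consequences of~\eqref{eq:tail} are used throughout. First, if $T_0\sim\Exp(\lambda)$, then $T\sim\Exp(\lambda)$ under every mechanism. Second, $G_\lambda(y):=e^{-\lambda y}G(y)$ is a task for each $\lambda>0$, and
\begin{equation}\label{eq:kill}
 M_\cR(G_\lambda)=\int_0^\infty e^{-\lambda t}P(T>t)\,dt=\frac{1-E[e^{-\lambda T}]}{\lambda},
\end{equation}
where $T$ is the completion time of $G$. Thus dominance also orders all Laplace transforms.

\subsection{Main Results}

\noindent\textbf{I.\ A mechanism that beats Poisson resetting.}
For a random variable $Y\ge0$ with $E[Y]\le1$, define
\begin{equation}\label{eq:H}
 x_Y(z)=E[\min(1,zY)],\qquad H_Y(z)=\bigl(1-x_Y(z)\bigr)\,e^{x_Y(z)-z},\qquad z\ge0 .
\end{equation}
Then $H_Y$ is a survival function and $H_Y(z)\le e^{-z}$. It is that of $\Exp(1)$ when $Y=0$, and that of the uniform law on $(0,1)$ when $Y=1$.

\begin{theorem}[Inadmissibility and limit law]\label{thm:main}
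For every $r>0$ there is a mechanism $\cR^*$, depending only on $r$, with the following properties.
\begin{enumerate}[\rm (a)]
\item $M_{\cR^*}(G)<M(G)$ for every non-exponential task, with equality for exponential tasks.
\item Put $Y=e^{-rT_0}/p$. As $p\to0$, uniformly over all tasks, the completion time under $\cR^*$ satisfies
\[
 \sup_{z\ge0}\bigl|P(rpT>z)-H_Y(z)\bigr|\to0,
 \qquad
 \frac{M_{\cR^*}(G)}{M(G)}-\int_0^\infty H_Y(z)\,dz\to0 .
\]
\end{enumerate}
\end{theorem}

Part (a) applies in particular when $r$ is the optimal Poisson rate for the task. The mechanism is explicit (Definition~\ref{def:star}).

\medskip
\noindent\textbf{II.\ The size of the gain.}
As $p\to0$, no dominating mechanism has a better best-case ratio than $\cR^*$. Moreover, $\cR^*$ gains a constant factor whenever any dominating mechanism does.

\begin{theorem}[Sharp factor two]\label{thm:two}
Fix $r>0$.
\begin{enumerate}[\rm (a)]
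\item If $\cR$ dominates Poisson resetting at rate $r$, then for every task
\[
 M_\cR(G)\ge\max\Bigl\{p,\frac{1-p}{2}\Bigr\}\,M(G).
\]
\item For deterministic tasks whose length tends to infinity, $M_{\cR^*}/M\to1/2$, and under $\cR^*$ the law of $T/E[T]$ tends to the uniform law on $(0,2)$.
\item Consider a sequence of tasks with $p\to0$. If $Y=e^{-rT_0}/p\to0$ in probability, then every dominating $\cR$ has $M_\cR/M\to1$ and $T/E[T]\xrightarrow{d}\Exp(1)$. Otherwise $\liminf M_{\cR^*}/M<1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{III.\ General age-based mechanisms.}
Inadmissibility is not special to exponential timers. Call $\mu$ \emph{thick} on an open interval $J\subset(0,\infty)$ if, on each compact subinterval of $J$, it is at least a positive multiple of Lebesgue measure. Gamma, Weibull, Pareto, log-normal and uniform laws are thick on the interiors of their supports.

\begin{theorem}[Admissibility of age-based restart]\label{thm:age}
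Consider the age-based mechanism with timer law $\mu$.
\begin{enumerate}[\rm (a)]
\item If $\mu$ is thick on $J$, the mechanism is inadmissible. It is dominated by a mechanism that merely exchanges the third and fourth timers, with a probability depending on the first four. The improvement is strict for every task with $M_\mu(G)<\infty$ such that $G$ is not of the form $ce^{-\lambda y}$, $c,\lambda\ge0$, on $J$.
\item If the closed support of $\mu$ has Lebesgue measure zero, the mechanism is admissible.
\end{enumerate}
\end{theorem}

The same exchange produces a non-Poisson mechanism with exactly the Poisson completion-time law on every task (Corollary~\ref{cor:invisible}). The age-based hypothesis in the characterization theorem of~\cite{WL26} therefore cannot be dropped.

\medskip
\noindent\textbf{IV.\ Deadlines.}
Dominance in mean and in Laplace transform cannot be upgraded to stochastic dominance.

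\begin{theorem}[Rigidity at a deadline]\label{thm:deadline}
Fix $r,t>0$. Suppose that, for every task, $P(T>t)$ is no larger under $\cR$ than under Poisson resetting at rate $r$. Then the two probabilities are equal for every task.
\end{theorem}

\subsection{Architecture of the Paper}

In \S\ref{sec:force} we derive the constraints that dominance imposes, including the lower bounds in Theorem~\ref{thm:two}. Theorem~\ref{thm:age} is proved in \S\ref{sec:age}. We construct $\cR^*$ in \S\ref{sec:construct} and find its limit law in \S\ref{sec:limit}. Theorem~\ref{thm:deadline} is proved in \S\ref{sec:deadline}. Continuous-time versions of the two applications of~\cite{WL26} are treated in \S\ref{sec:ccp} and \S\ref{sec:phase}. Earlier work and open questions follow in \S\ref{sec:related} and \S\ref{sec:further}.

\section{What Dominance Forces}\label{sec:force}

\subsection{The Attempt Intensity}

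The \emph{attempt intensity} of a mechanism is the measure
\[
 I(ds,dy)=\sum_{k\ge1}P(S_{k-1}\in ds,\ \tau_k\in dy).
\]
We probe it with nearly exponential tasks. For $\lambda>0$ and a bounded measurable function $\eta$, put
\begin{equation}\label{eq:Geps}
 G^\varepsilon(y)=\exp\Bigl(-\lambda y-\varepsilon\int_0^y\eta\Bigr),
 \qquad X_t=\int_0^t\eta(A_s)\,ds .
\end{equation}
For real $\varepsilon$ with $|\varepsilon|\,\|\eta\|_\infty<\lambda$ this is a task, and~\eqref{eq:tail} gives
\begin{equation}\label{eq:FK}
 M_\cR(G^\varepsilon)=\int_0^\infty e^{-\lambda t}E[e^{-\varepsilon X_t}]\,dt .
\end{equation}
Since $|X_t|\le\|\eta\|_\infty t$, the right side is analytic in the disc $|\varepsilon|\,\|\eta\|_\infty<\lambda$.

\begin{proposition}[Dominance preserves the intensity]\label{prop:intensity}
If $\cR'$ dominates $\cR$, then they have the same attempt intensity.
\end{proposition}

\begin{proof}
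The function $\varepsilon\mapsto M_{\cR'}(G^\varepsilon)-M_\cR(G^\varepsilon)$ is nonpositive and vanishes at $0$. Its derivative at $0$ is therefore zero. By~\eqref{eq:FK}, the derivative of $M_\cR(G^\varepsilon)$ at $0$ is $-1/\lambda$ times
\[
 \int_0^\infty e^{-\lambda t}E[\eta(A_t)]\,dt=\int_0^\infty\eta(a)e^{-\lambda a}j_\lambda(a)\,da,
 \qquad j_\lambda(a)=\int e^{-\lambda s}\one_{\{y>a\}}\,I(ds,dy).
\]
The function $j_\lambda$ is nonincreasing and right-continuous. Taking $\eta=1$ shows that it is finite on $(0,\infty)$. As $\eta$ is arbitrary, the two mechanisms have the same $j_\lambda(a)$ for all $a,\lambda>0$. Uniqueness of Laplace transforms finishes the proof.
\end{proof}

\begin{corollary}
Every deterministic sequence of timers is admissible.
\end{corollary}

\begin{proof}
Under a dominating mechanism, each $(S_{k-1},\tau_k)$ is almost surely an atom of the given intensity. By induction on $k$, the two sequences of timers coincide.
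\end{proof}

\subsection{Lower Bounds}

By rescaling time we take $r=1$ in this subsection. If $\cR$ dominates Poisson resetting, Proposition~\ref{prop:intensity} gives
\begin{equation}\label{eq:Ipoisson}
 I(ds,dy)=\bigl(\delta_0(ds)+ds\bigr)\,e^{-y}dy .
\end{equation}
Since $\int_0^\infty e^{-y}F(y)\,dy=p$, it follows that
\begin{equation}\label{eq:count}
 E\sum_{k:\,S_{k-1}\le t}F(\tau_k)=p(1+t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}\,{\rm (a)}]
By~\eqref{eq:count} and a union bound, $P(T\le t)\le p(1+t)$. Hence
\[
 M_\cR(G)\ge\int_0^\infty(1-p-pt)_+\,dt=\frac{(1-p)^2}{2p}=\frac{1-p}{2}\,M .
\]
Also $\tau_1\sim\Exp(1)$ by~\eqref{eq:Ipoisson}, so the first term of~\eqref{eq:mean} equals $1-p=pM$.
\end{proof}

\begin{lemma}[Tasks that allow no gain]\label{lem:nogain}
Let $\cR$ dominate Poisson resetting. Along any sequence of tasks with $p\to0$ and $Y\to0$ in probability, $pT\xrightarrow{d}\Exp(1)$ and $pE[T]\to1$.
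\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $y_0=\inf\{y:F(y)>\varepsilon\}$. Then $P(Y\ge e^{-y_0}/p)=F(y_0)\ge\varepsilon$, so $e^{-y_0}=o(p)$. We have $1-F\ge e^{-F/(1-\varepsilon)}$ wherever $F\le\varepsilon$. With $k$ ranging over the attempts started by time $t$, this gives
\[
 \prod_kG(\tau_k)\ge\exp\Bigl(-\frac1{1-\varepsilon}\sum_kF(\tau_k)\Bigr)-\sum_k\one_{\{\tau_k\ge y_0\}} .
\]
Jensen's inequality, \eqref{eq:Ipoisson} and~\eqref{eq:count} now yield
\[
 P(T>t)\ge e^{-p(1+t)/(1-\varepsilon)}-(1+t)e^{-y_0}.
\]
Hence $\liminf P(pT>z)\ge e^{-z}$ for every $z$. On the other hand, $\int_0^\infty P(pT>z)\,dz\le pM\le1$. Together these force $P(pT>z)\to e^{-z}$ in $L^1(dz)$, and hence pointwise by monotonicity.
\end{proof}

\section{Admissibility of Age-Based Mechanisms}\label{sec:age}

\subsection{The Exchange Identity}

Let $\mu$ be thick on $J$. For $u,v\in C_c^\infty(J)$, define
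\[
 q(x,y)=v'(x)u(y)-u'(x)v(y),\qquad \gamma(x,y)=u'(x)v'(y)-v'(x)u'(y),
\]
and
\[
 Q(G)=\iint q(x,y)G(x)G(y)\,dx\,dy=\int Gv'\int Gu-\int Gu'\int Gv .
\]
The kernel $\gamma$ is antisymmetric and equals $-\partial_yq$.

Suppose that the first four timers are $x_1,\dots,x_4$ and that the later ones are independent with law $\mu$. Write $G_i=G(x_i)$ and $\cG_i=\cG(x_i)$. The conditional mean of $T$ is
\begin{equation}\label{eq:four}
 \Psi(x)=\cG_1+G_1\cG_2+G_1G_2\cG_3+G_1G_2G_3\cG_4+G_1G_2G_3G_4\,M_\mu(G).
\end{equation}

\begin{lemma}[Exchange identity]\label{lem:exchange}
Let $(q,\gamma,Q)$ and $(\tilde q,\tilde\gamma,\tilde Q)$ come from two pairs of test functions. If $M_\mu(G)<\infty$, then
\[
 \int\Psi(x)\,q(x_1,x_2)\,\tilde\gamma(x_3,x_4)\,dx=Q(G)\,\tilde Q(G).
\]
\end{lemma}

\begin{proof}
The first three terms of~\eqref{eq:four} contribute nothing, because $\int\tilde\gamma(x_3,x_4)\,dx_4=0$. The last term contributes nothing, because it is symmetric in $(x_3,x_4)$. In the fourth term, the variables $(x_1,x_2)$ give $Q(G)$. Integration by parts in $x_4$ gives
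\[
 \iint\tilde\gamma(x_3,x_4)\,G_3\cG_4\,dx_3\,dx_4=\iint\tilde q(x_3,x_4)\,G_3G_4\,dx_3\,dx_4=\tilde Q(G).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:age}\,{\rm (a)}]
Choose a countable subset of $C_c^\infty(J)$ that approximates every test function in the $C^1$ norm, with supports in a common compact set. Enumerate its pairs, obtaining $(q_n,\gamma_n,Q_n)$ for $n\ge1$. By thickness there are $\varepsilon_n>0$ such that
\[
 \varepsilon_n\,|q_n(x_1,x_2)\gamma_n(x_3,x_4)|\,dx\le2^{-n}\mu^{\otimes4}(dx).
\]
Hence $\sum_n\varepsilon_n\,q_n\otimes\gamma_n\,dx=Z\,\mu^{\otimes4}$, where $|Z|\le1$ and $Z$ is antisymmetric in $(x_3,x_4)$.

Draw independent timers with law $\mu$, and exchange the third and fourth with probability $Z_+(\tau_1,\dots,\tau_4)$. The first four timers then have density $1-Z_++Z_-=1-Z$ with respect to $\mu^{\otimes4}$. Call this mechanism $\cR'$. If $M_\mu(G)=\infty$, there is nothing to check. Otherwise $\Psi$ is $\mu^{\otimes4}$-integrable, and Lemma~\ref{lem:exchange} gives
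\begin{equation}\label{eq:sos}
 M_{\cR'}(G)=M_\mu(G)-\sum_n\varepsilon_n\,Q_n(G)^2 .
\end{equation}
So $\cR'$ dominates.

If the sum vanishes, then $Q(G)=0$ for all $u,v$. The functionals $u\mapsto\int Gu$ and $u\mapsto\int Gu'$ on $C_c^\infty(J)$ are then linearly dependent. Thus either $G=0$ on $J$, or $G'=-\lambda G$ on $J$ in the sense of distributions. By right-continuity and monotonicity, $G=ce^{-\lambda y}$ on $J$ with $c,\lambda\ge0$. Finally, $G(y)=e^{-y^2}$ is not of this form and has $M_\mu(G)<\infty$, so the mechanism is inadmissible.
\end{proof}

\begin{remark}[Why the exchange helps]
The better order for two attempts depends on the task, which the mechanism never observes. However, the third attempt is reached only if the first two fail, and this conditioning weights $(\tau_1,\tau_2)$ by $G(\tau_1)G(\tau_2)$. On the event where the exchange matters, the first two timers therefore carry information about $G$. The kernel $q$ extracts the same number $Q(G)$ that measures the effect of the exchange, which is why the gain is a square.
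\end{remark}

\begin{corollary}[Invisible dependence]\label{cor:invisible}
If $\mu$ is thick on some interval, there is a mechanism that is not age-based but gives every task the same completion-time law as independent timers with law $\mu$.
\end{corollary}

\begin{proof}
Take two linearly independent pairs of test functions, supported in two disjoint subintervals. For small $\varepsilon>0$, give the first four timers the law
\[
 \mu^{\otimes4}+\varepsilon\,(q\otimes\tilde\gamma-\tilde q\otimes\gamma)\,dx,
\]
and leave the later timers unchanged. This law has marginals $\mu$ and differs from $\mu^{\otimes4}$. By Lemma~\ref{lem:exchange}, every finite mean is unchanged. Apply this to the tasks $G_\lambda$ and use~\eqref{eq:kill}.
\end{proof}

\subsection{Timer Laws with Null Support}

\begin{proof}[Proof of Theorem~\ref{thm:age}\,{\rm (b)}]
Let $\cN$ be the closed support of $\mu$, and let $\cR'$ be a dominating mechanism. By Proposition~\ref{prop:intensity}, all timers of $\cR'$ lie in $\cN$ almost surely. For either mechanism put
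\[
 R(y;G)=E\sum_{k\ge1}G(\tau_1)\cdots G(\tau_{k-1})\,\one_{\{\tau_k>y\}} .
\]
The mean completion time is $\int R(y;G)G(y)\,dy$. The function $R$ depends on $G$ only through its values on $\cN$.

\emph{Step 1: A conservation law.}\; Fix $\lambda$ and $\eta$ as in~\eqref{eq:Geps}. Let $\Delta_\varepsilon$ be $R(\cdot\,;G^\varepsilon)$ for $\cR'$ minus the same function for $\mu$. The product in $R(y;G^\varepsilon)$ is $\exp(-\lambda S_{k-1}-\varepsilon X_{S_{k-1}})$, and
\[
 \int_0^\infty e^{-\lambda y/2}\sum_ke^{-\lambda S_{k-1}/2}\one_{\{\tau_k>y\}}\,dy=\frac2\lambda .
\]
So $\Delta_\varepsilon$ is a power series in $\varepsilon$, absolutely convergent in $L^1(e^{-\lambda y/2}dy)$ for $|\varepsilon|\,\|\eta\|_\infty\le\lambda/2$. For these $\varepsilon$ and either mechanism, the integral of $R(\cdot\,;G^\varepsilon)$ against the density $(\lambda+\varepsilon\eta)G^\varepsilon$ is $P(T<\infty)=1$. Subtracting the two identities gives
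\begin{equation}\label{eq:conserve}
 \int\Delta_\varepsilon G^\varepsilon=-\frac\varepsilon\lambda\int\Delta_\varepsilon\,\eta\,G^\varepsilon .
\end{equation}

\emph{Step 2: Perturbing off the support.}\; Suppose that the series is not zero, say $\Delta_\varepsilon=\varepsilon^nD+O(\varepsilon^{n+1})$ with $n\ge0$ and $D\ne0$. The open set $(0,\infty)\setminus\cN$ has full measure. It therefore carries a smooth, compactly supported $\zeta$ with $\int D\zeta>0$. After multiplying $\zeta$ by a constant, we may assume that
\[
 \beta:=\int D\zeta-\frac1\lambda\int D(y)\eta(y)e^{-\lambda y}\,dy>0 .
\]
For small $\varepsilon>0$, the function $G^\varepsilon+\varepsilon\zeta$ is decreasing and is a task. It agrees with $G^\varepsilon$ on $\cN$. By~\eqref{eq:conserve}, the difference of its two means is
\[
 \int\Delta_\varepsilon\,(G^\varepsilon+\varepsilon\zeta)=\varepsilon^{n+1}(\beta+o(1))>0 .
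\]
This contradicts dominance. Hence $M_{\cR'}(G^\varepsilon)=M_\mu(G^\varepsilon)$ near $\varepsilon=0$, and by analyticity whenever $|\varepsilon|\,\|\eta\|_\infty<\lambda$.

\emph{Step 3: All tasks.}\; A task with hazard rate $h$ taking values in $[c,C]\subset(0,\infty)$ is covered by the choice $\lambda=C$, $\eta=h-C$, $\varepsilon=1$. For a general task, let $\Lambda=-\log G$ and
\[
 \Lambda_n(y)=n\int_y^{y+1/n}\min(\Lambda,n)-n\int_0^{1/n}\min(\Lambda,n).
\]
These functions are nondecreasing and Lipschitz, and they vanish at $0$. By right-continuity they converge to $\Lambda$ everywhere. The two means agree on each task $e^{-\lambda y-\Lambda_n(y)}$. By dominated convergence in~\eqref{eq:tail} they agree on $G_\lambda$. Letting $\lambda\downarrow0$ in~\eqref{eq:kill} shows that they agree on $G$.
\end{proof}

\section{Construction of the Dominating Mechanism}\label{sec:construct}

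The gain in~\eqref{eq:sos} can be very small. To obtain a large one, we spread the long attempts more evenly than a Poisson process does. Throughout \S\S\ref{sec:construct}--\ref{sec:limit} we take $r=1$; other rates follow by rescaling time.

\subsection{A Maximally Dependent Sequence}

Let $U_1$ be uniform on $(0,1)$, and write $\underline U_n=\min(U_1,\dots,U_n)$. For $n\ge2$, use fresh randomness to draw
\begin{equation}\label{eq:LR}
 U_n\text{ uniformly from }
 \begin{cases}
 (0,1/n)&\text{if }\underline U_{n-1}\ge1/n,\\
 (1/n,1)&\text{if }\underline U_{n-1}<1/n.
 \end{cases}
\end{equation}
Exactly one of the first $n$ terms lies below $1/n$. Such sequences are due to Lai and Robbins~\cite{LR76,LR78}. What we need is the following product formula. For a measurable $\phi:(0,1)\to[0,1]$, put
\[
 \Pi_n(\phi)=E\prod_{i=1}^n\bigl(1-\phi(U_i)\bigr),\qquad
 \bar\phi=\int_0^1\phi,\qquad y_n=n\int_0^{1/n}\phi ,
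\]
with $\Pi_0=1$.

\begin{lemma}[Product formula]\label{lem:product}
Each $U_n$ is uniform on $(0,1)$, and for every $n\ge1$:
\begin{enumerate}[\rm (a)]
\item $\Pi_n(\phi)\le(1-\bar\phi)^n$;
\item if $\phi$ is nonincreasing, then $\bigl|\Pi_n(\phi)-(1-y_n)e^{y_n-n\bar\phi}\bigr|\le n\bar\phi^{\,2}$;
\item $|\Pi_n(\phi)-\Pi_n(\psi)|\le n\|\phi-\psi\|_1$ for every measurable $\psi:(0,1)\to[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_n=\max(U_n,\underline U_{n-1})$. Then $(\underline U_n,V_2,\dots,V_n)$ is a rearrangement of $(U_1,\dots,U_n)$. We claim that its entries are independent and that $\underline U_n$ is uniform on $(0,1/n)$.

Assume the claim for $n-1$. The first case of~\eqref{eq:LR} has probability $1/n$, so $U_n$ is uniform on $(0,1)$. In that case $V_n=\underline U_{n-1}$ and $\underline U_n=U_n$. In the second case $V_n=U_n$, and $\underline U_n$ is $\underline U_{n-1}$ conditioned to lie below $1/n$. In both cases $\underline U_n$ is uniform on $(0,1/n)$ given $V_n$. The pair $(\underline U_n,V_n)$ is a function of $\underline U_{n-1}$ and fresh randomness, so it is independent of $V_2,\dots,V_{n-1}$. This proves the claim.

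Since $\phi(V_j)+\phi(\underline U_j)=\phi(U_j)+\phi(\underline U_{j-1})$, we have $d_j:=E[\phi(V_j)]=\bar\phi-(y_j-y_{j-1})$. Therefore
\begin{equation}\label{eq:product}
 \Pi_n(\phi)=(1-y_n)\prod_{j=2}^n(1-d_j),\qquad y_n+\sum_{j=2}^nd_j=n\bar\phi .
\end{equation}
Part (a) is now the arithmetic--geometric mean inequality. If $\phi$ is nonincreasing, then $y_j\ge y_{j-1}$, so $0\le d_j\le\bar\phi$. Part (b) follows from $|1-d_j-e^{-d_j}|\le d_j^2$. For (c), telescope the difference of the two products and use that each $U_i$ is uniform.
\end{proof}

\subsection{Cycles and an Affine Identity}

\begin{definition}[Cycle]
Fix $a>0$ and $\delta\in(0,1)$. A \emph{cycle with input} $u\in(0,1)$ starts at age zero and has two stages.
\begin{enumerate}[(i)]
\item Restarts occur as a Poisson process of rate $1$ until the age first reaches $a$.
\item The second stage lasts for an independent time $D\sim\Exp(\delta)$ and ends with a restart. Further restarts are scheduled at time $s(u)=(1-\delta)^{-1}\log(1/u)$ after the start of this stage, and from then on as a Poisson process of rate $1-\delta$. Those scheduled after time $D$ are discarded.
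\end{enumerate}
\end{definition}

Fix a task. Let $\phi(u)$ be the probability that it is completed during a cycle with input $u$. By the \emph{time spent} in a part of a mechanism we mean the time during which the task is still unfinished.

\begin{lemma}[Affine identity]\label{lem:affine}
The mean time spent in a cycle with input $u$ is
\[
 \kappa+\frac{1-\phi(u)}\delta,
\]
where $\kappa\in[0,e^a]$ does not depend on $u$. Moreover,
\begin{equation}\label{eq:balance}
 \bar\phi\,M=\kappa+\frac{1-\bar\phi}\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa$ be the mean time spent in the first stage. The full length of that stage is the Poisson completion time of the deterministic task $a$, whose mean is $e^a-1$. Hence $\kappa\le e^a$.

Let $\Gamma_s(u)$ be the probability that the task is unfinished $s$ time units into the second stage, when $D$ is ignored. Since $D$ is independent of everything else, the mean time spent in the second stage is $\int_0^\infty e^{-\delta s}\Gamma_s(u)\,ds$. For the same reason, $1-\phi(u)=\int_0^\infty\delta e^{-\delta s}\Gamma_s(u)\,ds$. This proves the first assertion.

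If $u$ is uniform, then $s(u)\sim\Exp(1-\delta)$. The second stage is then a superposition of independent Poisson processes of rates $1-\delta$ and $\delta$, stopped at the first point of the latter. By the strong Markov property, such a cycle followed by Poisson resetting is again Poisson resetting. Hence $M=\kappa+(1-\bar\phi)/\delta+(1-\bar\phi)M$.
\end{proof}

The input thus affects the cost of a cycle only through its failure probability. This reduces the comparison of means to a comparison of products, which Lemma~\ref{lem:product} supplies.

\subsection{Epochs and Dominance}

An \emph{epoch} with parameters $(a,\delta,K)$ consists of $K$ consecutive cycles with inputs $U_1,\dots,U_K$ from~\eqref{eq:LR}. All other randomness in the cycles is independent. Write $\Pi_n=\Pi_n(\phi)$. The task remains unfinished through the epoch with probability $\Pi_K$. By Lemma~\ref{lem:affine}, the mean time spent in the epoch is
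\begin{equation}\label{eq:epoch}
 b=\sum_{n=1}^K\Bigl(\kappa\,\Pi_{n-1}+\frac{\Pi_n}\delta\Bigr).
\end{equation}
Lemma~\ref{lem:product}(a) and~\eqref{eq:balance} give
\begin{equation}\label{eq:epochdom}
 b+\Pi_KM\le\bar\phi M\sum_{n=0}^{K-1}(1-\bar\phi)^n+(1-\bar\phi)^KM=M .
\end{equation}

\begin{definition}[The mechanism $\cR^*$]\label{def:star}
Draw $\omega$ uniformly from $(0,1)$ and put $L_j=2^{j+\omega}$. Begin with the four timers constructed in the proof of Theorem~\ref{thm:age}(a), for $\mu=\Exp(1)$ and $J=(0,\infty)$. Then run epochs $j=1,2,\dots$ with parameters
\[
 a_j=L_j/2,\qquad \delta_j=L_j^{-2},\qquad K_j=\bigl\lceil e^{L_{j+1}-a_j}\bigr\rceil .
\]
Given $\omega$, the initial block of four timers and the epochs are independent.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,{\rm (a)}]
Fix $\omega$. Let $b_j$ and $w_j$ be the mean time spent and the failure probability of epoch $j$. By~\eqref{eq:epochdom}, $b_j\le(1-w_j)M$. A task begun at the start of epoch $i$ therefore has mean completion time
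\begin{equation}\label{eq:Mi}
 M^{(i)}=\sum_{j\ge i}w_i\cdots w_{j-1}\,b_j\le M\sum_{j\ge i}w_i\cdots w_{j-1}(1-w_j)\le M .
\end{equation}
So continuing with the epochs after the first four timers is no slower than continuing with Poisson resetting. By~\eqref{eq:sos}, the mean under $\cR^*$, given $\omega$, is at most $M-\sum_n\varepsilon_nQ_n(G)^2$. The sum is positive unless $G=ce^{-\lambda y}$ on $(0,\infty)$. In that case $G(0+)=1$ and $G(\infty)=0$ make the task exponential, and all mechanisms tie.
\end{proof}

\section{The Limit Law}\label{sec:limit}

Let $Y=e^{-T_0}/p$, and abbreviate $x=x_Y$ and $H=H_Y$. If $\cE\sim\Exp(1)$ is independent of $T_0$, then
\begin{equation}\label{eq:x}
 x(pt)=E[\min(1,te^{-T_0})]=P(T_0\le\log t+\cE),\qquad t>0.
\end{equation}
The function $x$ is nondecreasing and $1$-Lipschitz, with $x(0)=0$ and values in $[0,1]$. The map $y\mapsto(1-y)e^y$ decreases from $1$ to $0$ on $[0,1]$. Hence $H$ is nonincreasing and $(e+1)$-Lipschitz, with $H(0)=1$ and $H(z)\le e^{-z}$.

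\subsection{The Mean}

\begin{proposition}\label{prop:mean}
As $p\to0$, uniformly over all tasks, $\;pM_{\cR^*}(G)=\int_0^\infty H(z)\,dz+o(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: Locating the epoch.}\; Let $\ell=\log(1/p)$. Call $\omega$ \emph{good} if, for some $j\ge1$,
\[
 L_j+\sqrt\ell\le\ell\le L_{j+1}-\sqrt\ell .
\]
For large $\ell$ this fails only if some $i+\omega$ lies within $O(\ell^{-1/2})$ of $\log_2\ell$. That event has probability $O(\ell^{-1/2})$. Since $pE[T\mid\omega]\le pM\le1$ for every $\omega$, it suffices to treat good $\omega$. All estimates below are uniform in the task and in good $\omega$.

By~\eqref{eq:balance}, a cycle of epoch $i$ with uniform input completes the task with probability at most $(e^{a_i}+1/\delta_i)/M$. Its mean length is at most $e^{a_i}+1/\delta_i$. Furthermore,
\[
 \sum_{i<j}K_i\bigl(e^{a_i}+1/\delta_i\bigr)=O(e^{L_j})=O\bigl(e^{-\sqrt\ell}/p\bigr).
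\]
The first four timers have $\Exp(1)$ marginals. So the part of $\cR^*$ before epoch $j$ has mean length $o(1/p)$ and completes the task with probability $o(1)$. Thus $pE[T\mid\omega]=pM^{(j)}+o(1)$.

Drop the index $j$ from the parameters and put $\rho=pe^a$. Then
\begin{equation}\label{eq:scales}
 \ell/4\le a\le\ell/2,\qquad \ell^{-2}\le\delta\le4\ell^{-2},\qquad
 p\le\rho\le\sqrt p,\qquad K\rho\ge e^{\sqrt\ell}.
\end{equation}

\emph{Step 2: The completion probability of a cycle.}\; Define
\[
 c=e^a\int_0^ae^{-y}F(y)\,dy\le\rho,\qquad \psi(u)=\frac{c+F(a+\log(1/u))}{1+c}.
\]
The function $\psi$ is nonincreasing with values in $[0,1]$, and $\bar\psi=\rho/(1+c)$. We claim that
\begin{equation}\label{eq:L1}
 \|\phi-\psi\|_1=o(\rho).
\end{equation}

A cycle begins with a geometric number of attempts shorter than $a$. They all fail with probability
\[
 \sum_{k\ge0}\Bigl(\int_0^ae^{-y}G(y)\,dy\Bigr)^ke^{-a}=\frac1{1+c}.
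\]
The next timer equals $a+\min(s(u),D)$. It is at least $a+\log(1/u)$ with probability $u^\delta$. Ignoring the later attempts, we obtain
\[
 \phi(u)\ge\frac{c+u^\delta F(a+\log(1/u))}{1+c}.
\]
For $u\ge p^2$ we have $1-u^\delta\le2\delta\ell\le8/\ell$. Hence
\[
 \int_0^1(\psi-\phi)_+\le8\rho/\ell+p^2=o(\rho).
\]
On the other hand, \eqref{eq:balance} and~\eqref{eq:scales} give $\bar\phi\le(e^a+\ell^2)/M=(1+o(1))\rho$. Since
\[
 \|\phi-\psi\|_1=\bar\phi-\bar\psi+2\int_0^1(\psi-\phi)_+,
\]
the claim follows. In particular $\bar\phi\sim\rho$, and then~\eqref{eq:balance} gives $\kappa\sim e^a$.

\emph{Step 3: Summing over cycles.}\; By~\eqref{eq:x} with $t=ne^a$,
\[
 n\int_0^{1/n}\psi=\frac{c+x(n\rho)}{1+c}=x(n\rho)+O(\rho).
\]
Fix $B>0$. Apply Lemma~\ref{lem:product}(b) to $\psi$, and then Lemma~\ref{lem:product}(c) together with~\eqref{eq:L1}. This gives
\[
 \Pi_n(\phi)=H(n\rho)+o(1)\qquad\text{uniformly for }0\le n\le B/\rho .
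\]
For all $n$ we have $\Pi_n(\phi)\le e^{-n\bar\phi}$ and $H(n\rho)\le e^{-n\rho}$. Recall that $K\rho\to\infty$. Letting $p\to0$ and then $B\to\infty$, we get
\[
 \rho\sum_{n=0}^{K-1}\Pi_n(\phi)=\rho\sum_{n\ge0}H(n\rho)+o(1)=\int_0^\infty H+o(1).
\]
The last step uses the monotonicity of $H$.

Finally, $M^{(j)}=b+\Pi_KM^{(j+1)}$ with $b$ as in~\eqref{eq:epoch}. Here $p\kappa\sim\rho$. The terms $\Pi_n/\delta$ contribute at most $p/(\delta\bar\phi)=O(\ell^2e^{-\ell/4})$ to $pb$. By~\eqref{eq:Mi}, $p\,\Pi_KM^{(j+1)}\le e^{-K\bar\phi}\to0$. Hence $pM^{(j)}=\int_0^\infty H+o(1)$.
\end{proof}

\subsection{The Distribution}

Because Proposition~\ref{prop:mean} holds for all tasks, it also determines the Laplace transform.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,{\rm (b)}]
The statement about means follows from Proposition~\ref{prop:mean} and $pM=1-p$.

Take any sequence of tasks with $p\to0$. Fix $\theta>0$ and let $\lambda=\theta p$. Write $p_\lambda,x_\lambda,H_\lambda$ for the quantities attached to the task $G_\lambda$. Then
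\[
 p_\lambda=p+\frac\lambda{1+\lambda}-\int_0^\infty e^{-y}(1-e^{-\lambda y})F(y)\,dy=(1+\theta)p+o(p),
\]
since the integral is at most $\lambda\sqrt{2p}$ by the Cauchy--Schwarz inequality. By~\eqref{eq:x},
\[
 0\le x_\lambda(p_\lambda t)-x(pt)\le\lambda(1+\log_+t).
\]
At $t=z/p$, with $z$ fixed, the right side tends to zero. Hence $H_\lambda(p_\lambda z/p)-e^{-\theta z}H(z)\to0$. Both terms are at most $e^{-z}$, because $p_\lambda\ge p$. Apply Proposition~\ref{prop:mean} to $G_\lambda$ and use~\eqref{eq:kill}:
\[
 \int_0^\infty e^{-\theta z}P(pT>z)\,dz=pM_{\cR^*}(G_\lambda)
 =\int_0^\infty e^{-\theta z}H(z)\,dz+o(1).
\]

By Helly's theorem, every subsequence has a further subsequence along which $P(pT>z)$ and $H(z)$ both converge pointwise. The two limits have the same Laplace transform. The second is continuous, equals $1$ at $0$ and vanishes at infinity. So the limits coincide, and by monotonicity both convergences are uniform. As the sequence of tasks was arbitrary, the theorem follows.
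\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}\,{\rm (b)} and {\rm (c)}]
A deterministic task has $Y=1$, so $H_Y(z)=(1-z)_+$. Theorem~\ref{thm:main}(b) then gives (b).

The first assertion of (c) is Lemma~\ref{lem:nogain}. Suppose that $Y$ does not tend to $0$ in probability. Since $E[Y]=1$, a subsequence converges in law to some $Y_\infty$ with $P(Y_\infty>0)>0$. Then $x_{Y_\infty}(z)>0$, and so $H_{Y_\infty}(z)<e^{-z}$, for all $z>0$. Along this subsequence, dominated convergence gives $M_{\cR^*}/M\to\int_0^\infty H_{Y_\infty}<1$.
\end{proof}

\section{Rigidity at a Fixed Deadline}\label{sec:deadline}

The restarts cut $[0,t]$ into finitely many \emph{parts} of positive length. Let $\sigma_k$ be the law of their increasing rearrangement under Poisson resetting, restricted to the event that there are $k$ parts. Let $\sigma_k'$ be the corresponding measure under $\cR$. Both live on
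\[
 \Sigma_k=\{0<x_1\le\dots\le x_k:\ x_1+\dots+x_k=t\}.
\]
The measure $\sigma_k$ is a positive multiple of $(k-1)$-dimensional Lebesgue measure, which is a point mass when $k=1$. By~\eqref{eq:tail}, these measures determine $P(T>t)$ for every task.

\begin{proof}[Proof of Theorem~\ref{thm:deadline}]
\emph{Step 1: Removing monotonicity.}\; Let $g$ be positive and $C^1$ on $[0,t]$, with $g(0)=1$. For large $\lambda$, the function $e^{-\lambda y}g(y)$ decreases on $[0,t]$ and extends to a task. The parts sum to $t$, so the hypothesis gives
\begin{equation}\label{eq:parts}
 \sum_k\int\prod_{i=1}^kg(x_i)\,d\sigma_k'\le\sum_k\int\prod_{i=1}^kg(x_i)\,d\sigma_k .
\end{equation}
The inequality extends to bounded pointwise limits on $(0,t]$ of such functions. Indeed, Fatou's lemma applies on the left. Dominated convergence applies on the right, since the Poisson number of parts has all exponential moments. In particular~\eqref{eq:parts} holds for $g=c\one_O$, where $c>0$ and $O$ is a finite union of open intervals.

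\emph{Step 2: Absolute continuity.}\; Fix $x\in\Sigma_k$ and $0<h<x_1/2$. Let $O=\bigcup_i(x_i-h,x_i+h)$, and let $B_h$ be the open ball of radius $h$ around $x$ in $\Sigma_k$, in the maximum norm. A partition with all parts in $O$ has at most $2t/x_1$ parts. The $\sigma_j$-measure of such partitions is at most $C_xh^{j-1}$. Taking $c=1/h$ in~\eqref{eq:parts} gives
\[
 h^{-k}\sigma_k'(B_h)\le C_x'\,h^{-1}.
\]
So $\sigma_k'$ has finite upper $(k-1)$-dimensional density at every point of $\Sigma_k$. A singular measure has infinite density almost everywhere with respect to itself. Hence $\sigma_k'\ll\sigma_k$.

\emph{Step 3: Comparing densities.}\; For $\sigma_k$-almost every $x$, the coordinates are distinct, and the only solution of $\sum_in_ix_i=t$ in nonnegative integers is $n_1=\dots=n_k=1$. For such $x$ and small $h$, a partition of $t$ has all its parts in $O$ exactly when it lies in $B_h$. Taking $c=1$ gives $\sigma_k'(B_h)\le\sigma_k(B_h)$. By Lebesgue's differentiation theorem, $\sigma_k'\le\sigma_k$. Both families have total mass one, so $\sigma_k'=\sigma_k$ for every $k$.
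\end{proof}

\section{Application: Coupon Collector with Reset}\label{sec:ccp}

Let each of $n$ coupons arrive at rate $1$, and let $m\ge1$ reset coupons arrive at total rate $r=m$. This is the continuous-time form of the model in~\cite{WL26}. The task $T_0$ is the maximum of $n$ independent $\Exp(1)$ variables. For fixed $m$ and $n\to\infty$,
\[
 p=\binom{n+m}{m}^{-1}\sim\frac{m!}{n^m},\qquad ne^{-T_0}\xrightarrow{d}\cE,\qquad
 Y\xrightarrow{d}\frac{\cE^m}{m!}.
\]
Under Poisson resetting the limit law is exponential. Now replace the reset times by those of $\cR^*$. By Proposition~\ref{prop:intensity}, resets still occur at mean rate $m$ at all times. Yet Theorem~\ref{thm:main} gives the limiting survival function $H_{\cE^m/m!}$ for $rpT$. For one reset coupon this reads
\[
 P(T>nz)\longrightarrow\bigl(1-z+ze^{-1/z}\bigr)\exp\bigl(-ze^{-1/z}\bigr).
\]
The integral of this function is the limit of $M_{\cR^*}/M$. Numerically it is about $0.75$.

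\section{Application: Multi-Phase Task}\label{sec:phase}

Let $T_0$ be the sum of $k$ independent $\Exp(\nu)$ phases, so that $p=(1+r/\nu)^{-k}$. Fix $r$ and let $k\to\infty$.

If $\nu$ is fixed, then $Y$ is a product of $k$ independent copies of a nonconstant variable of mean one. Hence $Y\to0$ in probability. By Theorem~\ref{thm:two}(c), no dominating mechanism changes the exponential limit or the leading order of the mean.

If instead $r\sqrt k/\nu\to\sigma\in(0,\infty)$, then still $p\to0$. The central limit theorem gives $\log Y\xrightarrow{d}N(-\sigma^2/2,\sigma^2)$. Under $\cR^*$ the limit of $rpT$ is then given by~\eqref{eq:H} with
\[
 x(z)=\Phi\Bigl(\frac{\log z}\sigma-\frac\sigma2\Bigr)+z\,\Phi\Bigl(-\frac{\log z}\sigma-\frac\sigma2\Bigr),
\]
where $\Phi$ is the standard normal distribution function. This family runs from the uniform law as $\sigma\to0$ to the exponential law as $\sigma\to\infty$.

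\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
\textbf{Task} & \textbf{Limit of $Y$} & \textbf{Limit of $rpT$ under $\cR^*$} & \textbf{Limit of $M_{\cR^*}/M$}\\
\midrule
Deterministic & $1$ & uniform on $(0,1)$ & $1/2$\\
Coupon collector, $m=1$ & $\Exp(1)$ & see \S\ref{sec:ccp} & $\approx0.75$\\
Multi-phase, $r\sqrt k/\nu\to\sigma$ & log-normal & see above & less than $1$\\
Multi-phase, $\nu$ fixed & $0$ & $\Exp(1)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}\label{sec:related}

\paragraph{Optimal Restart for a Given Task.}
The optimality of periodic restart is due to Luby, Sinclair and Zuckerman~\cite{LSZ93}; see~\cite{PR17,SB22} for continuous time. It is often described as the dominance of sharp restart. There the period is chosen after the task, whereas in Theorem~\ref{thm:main} the mechanism is chosen first. Vidmar~\cite{Vidmar19} studies a dual ordering, and characterizes the tasks that are helped, harmed or left unchanged by every restart law.

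\paragraph{Restart for an Unknown Task.}
The universal schedule of~\cite{LSZ93} and the randomized schedules of Ashur and Har-Peled~\cite{AH25} come within a logarithmic factor of the optimum for each task. Those results bound a worst-case ratio, and do not compare two schedules task by task. Evans and Ray~\cite{ER24} average over a random target distance in diffusive search. They find that, for an exponentially distributed distance, Poisson resetting is extremal among age-based mechanisms. They also note that a time-dependent rate, as in~\cite{KT19}, can lower this average. Theorem~\ref{thm:main} lowers the mean at every target distance simultaneously. We know of no earlier inadmissibility result for Poisson resetting.

\paragraph{Affine Structure and Exponential Limits.}
Our starting point is the characterization of Poisson resetting by Wang and Lu~\cite{WL26}. Lemma~\ref{lem:affine} uses the property behind it: under a memoryless clock, one number determines both the cost and the outcome of an attempt. Exponential limits are established in~\cite{WL26}, for frequent resetting with more general timers in~\cite{LL23}, and for non-monotone coupon collectors in~\cite{Long26}. Theorem~\ref{thm:main}(b) bears on the question about universality classes raised in~\cite{WL26}. It shows that the attempt intensity does not determine the class, and that dependence alone can turn an exponential limit into a uniform one.

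\paragraph{Negative Dependence and Admissibility.}
Lai and Robbins~\cite{LR76,LR78} introduced maximally dependent sequences in order to make all running extremes stochastically as extreme as possible. We claim no novelty for the sequence~\eqref{eq:LR}. Improving a random procedure through dependence, while keeping its marginals, is the idea of antithetic variates~\cite{HM56}. Exchanging adjacent jobs is a classical scheduling argument~\cite{Smith56}. The notion of admissibility comes from statistics, where the best-known example of a standard procedure that can be uniformly improved is Stein's~\cite{Stein56}.

\section{Further Directions}\label{sec:further}

\paragraph{The Constant for All Tasks.}
Theorem~\ref{thm:two} identifies the best ratio as $1/2$ when $p\to0$. Over all tasks and all dominating mechanisms, it places the infimum of $M_\cR/M$ only in $[1/3,1/2]$. We expect the value $1/2$.

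\paragraph{Admissible Improvements.}
We do not claim that $\cR^*$ is admissible. It would be interesting to describe the admissible mechanisms that dominate Poisson resetting, and to decide whether a stationary point process can strictly improve on it.

\paragraph{The Remaining Timer Laws.}
Theorem~\ref{thm:age} leaves open the laws that are thick on no interval but whose support has positive measure. Its part (b) also uses all real-valued tasks, so it does not settle admissibility when only integer-valued tasks are allowed.

\end{document}
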